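\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\D}{\mathscr D}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Pol}{\mathcal P}
\newcommand{\PX}{\mathbb P_X}
\newcommand{\Mn}{\mathfrak M_n}
\newcommand{\rn}{\mathfrak r_n}
\newcommand{\err}{\mathrm{err}}

\title{Physics-informed regression on arbitrary domains and designs:\\ minimax rates for elliptic priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a function of Sobolev regularity $s$ that approximately solves an elliptic equation on a set $\Omega$. For second-order operators with smooth coefficients, we determine the minimax risk and the effective dimension of the physics-informed kernel, up to logarithmic factors, for every Borel set $\Omega$, every design distribution, and every level of modeling error. Both are obtained by counting dyadic cubes with explicit weights. The upper bound holds for operators of any order, and so does the lower bound when the domain is thick and the design is quasi-uniform. For a class of domains whose boundary has box dimension $D$, we obtain rates without logarithmic factors. Exact solutions are then learned at the rate $n^{-2s/(2s+D)}$ under a uniform design, and at the rate $n^{-(2s-d+D)/(2s-d+2D)}$ under the least favorable design.
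\end{abstract}

\section{Introduction}

\paragraph{Physics-informed machine learning.}
A regression function that describes a physical field is often known to come close to solving a partial differential equation (PDE). Physics-informed machine learning (PIML) exploits this knowledge by penalizing the residual of the equation \cite{raissi}. The thesis of Doum\`eche \cite{thesis} develops a statistical theory of this approach. Its conclusion asks how the convergence rate depends on the PDE and on the smoothness of the domain. We answer the question about the domain for elliptic equations.

\paragraph{Hybrid modeling.}
The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $Y=f^\star(X)+\varepsilon$. The function $f^\star$ has Sobolev regularity $s>d/2$, and $\D f^\star\simeq0$ on a set $\Omega$, for a known linear differential operator $\D$. The PIML estimator minimizes
\begin{equation}\label{eq:risk}
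\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|_{H^s}^2+\mu\|\D f\|_{L^2(\Omega)}^2
\end{equation}
over a periodic Sobolev space. Doum\`eche, Bach, Biau, and Boyer \cite{colt} showed that this is a kernel method. Their convergence theorem, which is Theorem~3.4.3 of \cite{thesis}, bounds the error in terms of the effective dimension of the kernel. It requires $\Omega$ to be Lipschitz and the law $\PX$ of $X$ to have a bounded density. A rate faster than the Sobolev rate $n^{-2s/(2s+d)}$ is deduced there for $\D=d/dx$ in dimension one.

The sharpest explicit rates that we know of are due to Doum\`eche \cite{minimax}. Let $\D$ be elliptic of order $m$, and let $\|\D f^\star\|_{L^2(\Omega)}\leqslant\delta$. The minimax risk is shown in \cite{minimax} to be of order
\begin{equation}\label{eq:known}
n^{-\frac{2s}{2s+d-1}}+\min\Big(\delta^{\frac{2d}{2m+d}}n^{-\frac{2m}{2m+d}},\;n^{-\frac{2s}{2s+d}}\Big),
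\end{equation}
provided that the coefficients are constant, $d<2m$, $\Omega$ is a Lipschitz domain with a flat face, and the design density is bounded above and below. These conditions leave out rough and perforated domains. They also leave out sensors placed on a curve or on the boundary.

\paragraph{Contributions.}
We attach to each dyadic cube $Q$ of side $\ell_Q$ the weight
\[
J(Q)=\ell_Q^{\,2m-2d}\;\PX(Q)\;\T(B_Q),
\]
where $B_Q$ is a ball around $Q$ and $\T(B_Q)$ is a capacity, which measures how large a residual the prior tolerates in that ball. For elliptic operators with smooth coefficients, in any dimension $d\geqslant2$, we prove the following.
\begin{itemize}
\item[$(i)$] If $m=2$, then for \emph{every} Borel set $\Omega$, \emph{every} law $\PX$, and every $\delta\geqslant0$, the minimax risk equals
\[
\inf_{t>0}\Big(t+\frac{1+\#\{Q: J(Q)>t\}}{n}\Big)
\]
up to powers of $\log n$ and an additive term $1/n$ (Theorem~\ref{thm:minimax}). The constants do not depend on $(\Omega,\PX,\delta)$. The same weights give the effective dimension (Corollary~\ref{cor:effdim}). For $m>2$, the upper bound still holds for all $(\Omega,\PX,\delta)$, and the lower bound holds for thick domains with a quasi-uniform design.
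\item[$(ii)$] For a class of domains with a boundary of box dimension $D$, the minimax rate is \eqref{eq:known} with $d-1$ replaced by $D$, with no logarithmic loss (Theorem~\ref{thm:rough}). In particular, \eqref{eq:known} holds on all Lipschitz domains, with variable coefficients, and without the condition $d<2m$.
\item[$(iii)$] On the same domains, we find the exact rate under the least favorable design when $\delta=0$ (Theorem~\ref{thm:worst}). It is strictly faster than the Sobolev rate and strictly slower than the rate under a uniform design.
\end{itemize}
All these rates are attained by a spectral truncation of the PIML estimator that does not use $\PX$. The proofs are in the appendices.

\section{Related works}

\paragraph{Rates in hybrid modeling.}
Besides \eqref{eq:known}, the article \cite{minimax} treats hyperbolic equations with constant coefficients, and shows that the second term of \eqref{eq:known} is a lower bound for every linear operator. It allows noninteger $s$ and unknown $\delta$, which we do not consider. It leaves open the case of variable coefficients, the case of domains without a flat face, and the necessity of $d<2m$. Gogolashvili \cite{gogo} gives an abstract spectral lower bound, and matching rates when the kernel and the operator share an eigenbasis. Brogat-Motte et al.\ \cite{brogat} study noisy differential observations. Known boundary values lead to a different problem, for which we refer to \cite{arnone}.

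\paragraph{Counting eigenvalues with cubes.}
Without a physical prior, our weight reduces to $\ell_Q^{2s-d}\PX(Q)$. This is the weight used by Birman and Solomyak \cite{bs} to bound the widths of Sobolev balls with respect to arbitrary measures; see also Kesseb\"ohmer and Niemann \cite{kn}. Counting cubes is also a classical way to estimate the spectrum of Schr\"odinger operators \cite{fefferman}, Toeplitz operators \cite{luecking}, and commutators \cite{rs}. The product form of $J$ resembles the two-weight conditions for Riesz potentials \cite{sw}, with a capacity in place of the second measure. The box dimension of the boundary is known to control the remainder in Weyl's law \cite{lapidus}. In our problem it governs the leading term.

\paragraph{Compression of elliptic solutions.}
Our upper bound splits a function into local solutions and compresses each of them, an idea familiar from hierarchical matrices \cite{bh}. The compression step (Lemma~\ref{lem:compress}) adapts the trace argument of Li \cite{li}; for the Laplacian, see also \cite{bc}. The dichotomy in Lemma~\ref{lem:cap} follows the pattern of the capacitary Poincar\'e inequalities of Maz'ya \cite{mazya}. The main new step is the lower bound of Proposition~\ref{prop:second}, where both the design and the complement of $\Omega$ may be arbitrarily sparse.

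\section{The PIML kernel on a general domain}\label{sec:setting}

\paragraph{Setting.}
After rescaling, the periodic box of \cite{thesis} is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions and sets on $\mathbb T$ with their periodic lifts, and we write $H^s=H^s(\mathbb T)$. Throughout, $d\geqslant2$, $s>d/2$ is an integer, and
\[
\D=\sum_{|\alpha|\leqslant m}p_\alpha\partial^\alpha,\qquad 2\leqslant m\leqslant s,
\]
has real coefficients in $C^\infty(\mathbb T)$. We assume that $\D$ is elliptic, i.e., that $\sum_{|\alpha|=m}p_\alpha(x)\xi^\alpha\neq0$ for all $x$ and all real $\xi\neq0$. This symbol then has constant sign and $m$ is even. Changing $\D$ into $-\D$ if needed, we take the sign to be $(-1)^{m/2}$, as for $(-\Delta)^{m/2}$. We set $k=s-m$.

The set $\Omega\subseteq\mathbb T$ is any Borel set, and $\PX$ is any Borel probability measure on $\mathbb T$. For $\delta\geqslant0$, let
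\[
\mathscr F_\delta=\{f\in H^s:\ \|f\|_{H^s}\leqslant1,\ \|\D f\|_{L^2(\Omega)}\leqslant\delta\},
\qquad
\err(\hat f)=\sup_{f^\star\in\mathscr F_\delta}\mathbb E\int|\hat f-f^\star|^2d\PX .
\]
If $\Omega$ is a Sobolev extension domain and $\PX(\bar\Omega)=1$, then using the norm of $H^s(\Omega)$ instead only changes the radius of the class by a constant factor. The upper bounds hold for any noise with $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\leqslant\sigma^2$. The minimax risk $\Mn=\inf_{\hat f}\err(\hat f)$ refers to $\mathcal N(0,\sigma^2)$ noise independent of $X$.

Unless stated otherwise, the positive constants $c$, $C$, and $n_0$ depend only on $d$, $s$, $\D$, and $\sigma$. We write $a\asymp b$ when $cb\leqslant a\leqslant Cb$.

\paragraph{The kernel.}
Let $\mathscr H_\delta$ be the space of functions $f\in H^s$ such that
\[
\|f\|_\delta^2=\|f\|_{H^s}^2+\delta^{-2}\|\D f\|_{L^2(\Omega)}^2<\infty .
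\]
For $\delta=0$, we read $\delta^{-2}a$ as $0$ if $a=0$ and as $+\infty$ otherwise. This is a Hilbert space that embeds in $C^0(\mathbb T)$, so it has a reproducing kernel $K$. The class $\mathscr F_\delta$ lies between its balls of radii $1$ and $\sqrt2$. Let $a_1\geqslant a_2\geqslant\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\PX)$. Their counting function and the effective dimension are
\[
N(t)=\#\{i:a_i>t\},\qquad \mathscr N(\lambda)=\sum_i\frac{a_i}{a_i+\lambda}.
\]
For $\delta>0$, $\mathscr N(\lambda)$ is the quantity $\mathscr N(\lambda,\mu)$ of \cite{thesis} with $\mu=\lambda/\delta^2$.

\paragraph{The estimators.}
We denote by $\hat f_\lambda$ the minimizer of \eqref{eq:risk} with $\mu=\lambda/\delta^2$. With $\mathbb K=(K(X_i,X_j))_{i,j}$ and $\mathbb Y=(Y_1,\ldots,Y_n)^\top$, it is given by
\[
\hat f_\lambda(x)=(K(x,X_1),\ldots,K(x,X_n))\,(\mathbb K+n\lambda I_n)^{-1}\mathbb Y .
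\]
We also use the spectral cut-off version of this estimator (see, e.g., \cite{bm}).

\begin{defi}[Truncated PIML estimator]
Let $\hat N(t)$ be the number of eigenvalues of $\mathbb K/n$ larger than $t$, and let $\hat\lambda$ be the smallest minimizer of $t+\hat N(t)/n$ over $t\geqslant\log(n)/n$. The estimator $\tilde f_n$ is obtained by replacing $(\mathbb K+n\lambda I_n)^{-1}$ with the matrix that inverts the eigenvalues of $\mathbb K$ larger than $n\hat\lambda$ and sends the other ones to zero.
\end{defi}

\begin{prop}[From eigenvalues to risks]\label{prop:stat}
For all $n\geqslant n_0$, $t>0$, and $\lambda\geqslant\log(n)/n$,
\[
\Mn\geqslant c\min\Big(t,\frac{N(t)}n\Big),\qquad
\err(\tilde f_n)\leqslant C\Big(t+\frac{N(t)+\log n}{n}\Big),\qquad
\err(\hat f_\lambda)\leqslant C\Big(\lambda+\frac{\mathscr N(\lambda)}n\Big).
\]
\end{prop}

The proof uses standard arguments and does not involve ellipticity. The proposition reduces the statistical problem to two-sided estimates of $N$.

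\section{Convergence rates}\label{sec:rates}

\subsection*{A weight for each cube}

\begin{defi}[Residual capacity]
For a bounded open set $U\subseteq\mathbb R^d$ and $g\in H^k(U)$, let
\[
q_U(g)=\sum_{|\alpha|=k}\int_U|\partial^\alpha g|^2+\delta^{-2}\int_{U\cap\Omega}g^2,
\qquad
\T(U)=\sup\Big\{\Big(\int_Ug\Big)^2:\ g\in H_0^k(U),\ q_U(g)\leqslant1\Big\},
\]
where $H_0^0(U)=L^2(U)$.
\end{defi}

The function $g$ plays the role of the residual $\D f$, and $\T(U)$ increases with $U$. Suppose that $\delta=0$. If $s=m$, then $\T(U)$ is the volume of $U\setminus\Omega$. If $s=m+1$ and the sets are regular, it is the torsional rigidity of $U\setminus\bar\Omega$.

\begin{defi}[Weights]
For $j\geqslant0$, let $\Q_j$ be the partition of $[0,1)^d$ into half-open cubes of side $2^{-j}$. For $Q\in\Q_j$, let $\ell_Q=2^{-j}$, and let $B_Q$ be the open ball with the same center as $Q$ and with radius $\sqrt d\,\ell_Q$. We set
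\[
J(Q)=\ell_Q^{\,2m-2d}\,\PX(Q)\,\T(B_Q),\qquad M(t)=\#\Big\{Q\in\bigcup_{j\geqslant0}\Q_j:\ J(Q)>t\Big\}.
\]
\end{defi}

To interpret $J(Q)$, note that the prior allows a residual of total mass $\T(B_Q)^{1/2}$ near $Q$. Such a residual creates a potential of size $\ell_Q^{m-d}\T(B_Q)^{1/2}$, which the design sees with probability $\PX(Q)$. Lemma~\ref{lem:cap} gives $\T(B_Q)\leqslant C\ell_Q^{d+2k}$. Therefore, for $t\leqslant1$,
\begin{equation}\label{eq:crude}
J(Q)\leqslant C\ell_Q^{2s-d}\PX(Q),\qquad M(t)\leqslant\sum_{j\geqslant0}\min\big(2^{jd},C2^{-j(2s-d)}/t\big)\leqslant Ct^{-d/(2s)}.
\end{equation}

\subsection*{Eigenvalues and effective dimension}

The following conditions are needed in this section only when $m>2$.

\begin{defi}[Thick domain, quasi-uniform design]
Let $\kappa\geqslant1$. The set $\Omega$ is \emph{thick} if $|\Omega\cap B(x,r)|\geqslant r^d/\kappa$ for all $x\in\Omega$ and $r\leqslant1$. The design is \emph{quasi-uniform} if $\PX$ has a density that vanishes outside $\Omega$ and lies in $[1/\kappa,\kappa]$ on $\Omega$.
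\end{defi}

\begin{thm}[Eigenvalues and cubes]\label{thm:count}
Let $t\in(0,1/2]$ and $\Lambda=\log(1/t)$.
\begin{itemize}
\item[$(i)$] For all $\Omega$, $\PX$, and $\delta$,
\[
N(C\Lambda^2t)\leqslant C\Lambda^{d-1}(1+M(t)).
\]
\item[$(ii)$] If $m=2$, then for all $\Omega$, $\PX$, and $\delta$,
\[
M(t)\leqslant C\Lambda^2\big(1+N(ct/\Lambda)\big).
\]
This also holds for any $m$ if $\Omega$ is thick and the design is quasi-uniform, with constants that then depend on $\kappa$.
\end{itemize}
\end{thm}

\begin{cor}[Effective dimension]\label{cor:effdim}
Let $\lambda\in(0,1/2]$ and $\mathscr M(\lambda)=\sum_Q\min(1,J(Q)/\lambda)$. In either case of Theorem~\ref{thm:count}$(ii)$,
\[
\frac{c\,(1+\mathscr M(\lambda))}{\log^3(1/\lambda)}\leqslant1+\mathscr N(\lambda)\leqslant C\log^{d+1}(1/\lambda)\,(1+\mathscr M(\lambda)).
\]
The upper bound holds for all $m$, $\Omega$, $\PX$, and $\delta$.
\end{cor}

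\subsection*{The minimax risk}

\begin{thm}[Minimax rate for every domain and design]\label{thm:minimax}
Let
\[
\rn=\inf_{t>0}\Big(t+\frac{1+M(t)}n\Big).
\]
If $m=2$, then for every Borel set $\Omega$, every $\PX$, every $\delta\geqslant0$, and all $n\geqslant n_0$,
\[
\frac{c\,\rn}{\log^2n}-\frac1n\;\leqslant\;\Mn\;\leqslant\;\err(\tilde f_n)\;\leqslant\;C\,\rn\,(\log n)^{\max(2,\,d-1)} .
\]
For $m>2$, the upper bound holds in the same generality. The lower bound holds if $\Omega$ is thick and the design is quasi-uniform, with $c$ depending on $\kappa$.
\end{thm}

Since the constants are uniform, the domain, the design, and the modeling error may all vary with $n$. The term $1/n$ accounts for degenerate classes: if $\Omega=\mathbb T$ and $\D$ is injective, then $\mathscr F_0=\{0\}$.

\begin{remark}[A logarithmic factor is necessary]
Take $\D=-\Delta$, $\delta=0$, $\Omega=B(0,1/4)$, and $\PX$ uniform on $B(0,1/8)$. Only finitely many weights are nonzero, so $\rn\asymp1/n$. Let $u$ be a harmonic polynomial of degree at most $i$, and let $f$ be its product with a fixed cutoff equal to $1$ on $\Omega$ and supported in $B(0,1/3)$. Interior estimates and the orthogonality of spherical harmonics give
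\[
\|f\|_{H^s}\leqslant C\|u\|_{L^2(B(0,1/2))}\leqslant C4^i\|f\|_{L^2(\PX)}.
\]
Hence $N(c16^{-i})\geqslant ci^{d-1}$, and Proposition~\ref{prop:stat} gives $\Mn\geqslant c\log^{d-1}(n)/n$. For $d\geqslant3$, the power of $\log n$ in the upper bound of Theorem~\ref{thm:minimax} is therefore optimal.
\end{remark}

\section{Application: rough boundaries and unfavorable designs}\label{sec:appli}

The logarithms can be removed when the weights follow power laws. In this section, the constants may also depend on $\Omega$ and $\kappa$.

\begin{defi}[$D$-domain]
Let $D\in[d-1,d)$. A nonempty thick open set $\Omega$ is a \emph{$D$-domain} if
\begin{itemize}
\item[$(i)$] every ball $B(x,r)$ with $x\in\partial\Omega$ and $r\leqslant1$ contains a ball of radius $r/\kappa$ disjoint from $\Omega$;
\item[$(ii)$] for all $j$, the number of cubes of $\Q_j$ that meet $\partial\Omega$ lies between $2^{jD}/\kappa$ and $\kappa2^{jD}$.
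\end{itemize}
\end{defi}

Lipschitz domains are $(d-1)$-domains. The von Koch snowflake is a $D$-domain with $D=\log4/\log3$. Snowflakes with other contraction ratios, and their products with cubes, give all values of $D$.

\begin{thm}[Rate on a rough domain]\label{thm:rough}
Let $\Omega$ be a $D$-domain, and let the design be quasi-uniform. Then, for all $\delta\geqslant0$ and $n\geqslant n_0$,
\[
\Mn\asymp n^{-\frac{2s}{2s+D}}+\min\Big(\delta^{\frac{2d}{2m+d}}n^{-\frac{2m}{2m+d}},\;n^{-\frac{2s}{2s+d}}\Big).
\]
This rate is attained by $\tilde f_n$. If $d<2m$ or $\delta=0$, it is also attained by $\hat f_\lambda$, with $\lambda$ equal to the rate.
\end{thm}

Thus an exact elliptic prior replaces the dimension of the domain by that of its boundary. The gain in the exponent tends to zero as $D$ approaches $d$.

\begin{thm}[Least favorable design]\label{thm:worst}
Let $\Omega$ be a $D$-domain and let $\delta=0$. Then, for $n\geqslant n_0$,
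\[
\sup_{\PX(\bar\Omega)=1}\Mn\asymp n^{-\frac{2s-d+D}{2s-d+2D}} .
\]
This rate is attained uniformly over these designs by $\tilde f_n$, and by $\hat f_\lambda$ with $\lambda$ equal to the rate. If $m=2$, it is the minimax rate for every design carried by $\partial\Omega$ such that $\PX(Q)\leqslant\kappa\ell_Q^D$ for all $Q$.
\end{thm}

The last statement covers the surface measure of a Lipschitz domain. This is the design used in \cite[Chapter~4]{thesis} to solve a PDE from noisy boundary values. For the Laplace equation with $d=s=2$ and $\delta=0$, the exponents of $1/n$ are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
& Lipschitz domain & von Koch snowflake & No physical prior\\
\midrule
Uniform design & $4/5$ & $0.760\ldots$ & $2/3$\\
Least favorable design & $3/4$ & $0.721\ldots$ & $2/3$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:minimax} also detects effects that the dimension of the boundary does not describe.

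\begin{ex}[Small holes act as a modeling error]
Let $d<2m$, $\delta=0$, and $h=2^{-i}$. Remove from $\mathbb T$ the closed balls of radius $\rho\leqslant h/4$ centered on $h\mathbb Z^d$, and take the uniform design on the remaining set $\Omega$. Here $\kappa$ depends only on $d$. By Lemma~\ref{lem:cap}$(i)$ and the Cauchy--Schwarz inequality, $\T(B_Q)\leqslant C\max(1,\ell_Q/h)^d\rho^{d+2k}$. One bump in each hole gives the reverse inequality when $\ell_Q\geqslant h$. Set $\delta_0^2=\rho^{d+2k}h^{-d}$. Then $J(Q)\asymp\delta_0^2\ell_Q^{2m}$ if $\ell_Q\geqslant h$, and $J(Q)\leqslant C\delta_0^2h^{2m}$ otherwise. Hence, uniformly in $h$ and $\rho$,
\[
\rn\asymp\delta_0^{\frac{2d}{2m+d}}n^{-\frac{2m}{2m+d}}\qquad\text{when }1\leqslant n\delta_0^2\leqslant h^{-2m-d}.
\]
In this range, the holes cost as much as the second term of \eqref{eq:known} with modeling error $\delta_0$, although the equation holds exactly.
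\end{ex}

\section{Conclusion}

For second-order elliptic priors, the weights $J(Q)$ determine the statistical value of the physics up to logarithmic factors, whatever the domain and the design. Several questions are not settled here. For $m>2$, we have no lower bound for arbitrary designs, because our argument uses the positivity of the Green function. We do not know whether the factor $\log^2n$ in the lower bound of Theorem~\ref{thm:minimax} is optimal. Finally, parabolic and hyperbolic equations on rough domains remain to be studied.

\appendix

\section{Some useful lemmas}

\paragraph{Notation.}
We write $\Pol_i$ for the polynomials of degree at most $i$, with $\Pol_{-1}=\{0\}$, and $aB$ for the concentric dilate of a ball $B$. A \emph{cell} of size $r$ is a set $U=x+rU_0$, where $U_0$ is the unit ball or one of finitely many fixed annuli. Cells are connected, since $d\geqslant2$. Let $|g|_{k,U}^2=\sum_{|\alpha|=k}\int_U|\partial^\alpha g|^2$, and
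\[
[\phi]_{i,U}=\max_{|\alpha|\leqslant i}r^{|\alpha|}\sup_U|\partial^\alpha\phi|,\qquad
\langle u\rangle_U=\sup\Big\{r^{-d}\Big|\int u\varphi\Big|:\ \varphi\in C_c^\infty(U),\ [\varphi]_{k+d,U}\leqslant1\Big\}.
\]
Fix functions in $C_c^\infty(U_0)$ that are dual to the monomials of degree less than $k$, and let $\psi_\alpha$ be their compositions with $(\cdot-x)/r$. Then
\[
\pi_Ug=\sum_{|\alpha|<k}\Big(r^{-d}\int g\psi_\alpha\Big)\Big(\frac{\cdot-x}r\Big)^\alpha
\]
is a projection onto $\Pol_{k-1}$. The Bramble--Hilbert lemma gives
\begin{equation}\label{eq:BH}
\sum_{|\alpha|\leqslant k}r^{|\alpha|}\|\partial^\alpha(g-\pi_Ug)\|_{L^2(U)}\leqslant Cr^k|g|_{k,U}.
\end{equation}

We write $\|\cdot\|_X$ for the norm of $L^2(\PX)$, and we use the min-max principle in two forms. If $\|f\|_X^2\leqslant t\|f\|_\delta^2$ on the common kernel of $i$ linear forms on $\mathscr H_\delta$, then $N(t)\leqslant i$. If $\|f\|_X^2\geqslant2t\|f\|_\delta^2$ on a subspace of dimension $i$, then $N(t)\geqslant i$.

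\paragraph{Reminders on elliptic equations.}
When a ball of radius $r$ is rescaled to the unit ball, $r^m\D$ becomes an operator whose coefficients are within $O(r)$, in every $C^i$ norm, of those of a homogeneous elliptic operator with constant coefficients. The latter ranges over a compact family. The classical theory \cite[Chapter~5]{taylor} therefore provides $r_0\in(0,1/4)$ such that the following facts hold, uniformly over the cells of size $r\leqslant r_0$.
\begin{itemize}
\item[(E1)] On a ball $B$, the Dirichlet problems for $\D$ and for its formal adjoint $\D^*$ are coercive on $H_0^{m/2}(B)$. Their solution operators $G_B$ and $G_B^*$ are adjoint to each other and map $H^k(B)$ to $H^s(B)$. By Sobolev embedding,
\[
\sup_B|G_Bg|\leqslant Cr^{m-d/2}\sum_{|\alpha|\leqslant k}r^{|\alpha|}\|\partial^\alpha g\|_{L^2(B)},\qquad
[G_B^*\varphi]_{k,B}\leqslant Cr^m[\varphi]_{k+d,B}.
\]
\item[(E2)] If $u\in L^2(U)$ and $\D u\in\Pol_{k-1}$ on $U$, then $r^{|\alpha|}|\partial^\alpha u|\leqslant C_{\alpha,\eta}\langle u\rangle_U$ at all points at distance at least $\eta r$ from $\partial U$. Indeed, testing $u$ against the $\D^*\psi_\alpha$ bounds the polynomial $\D u$, and the interior estimate with a negative Sobolev norm of $u$ on the right-hand side applies \cite[Chapter~5, Theorem~11.1]{taylor}. In particular,
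\begin{equation}\label{eq:mean}
u(x)^2\leqslant Cr^{-d}\int_{B(x,r)}u^2\qquad\text{if }\D u=0\text{ on }B(x,r).
\end{equation}
\item[(E3)] On $\mathbb T$, the kernels of $\D$ and $\D^*$ are finite-dimensional and consist of smooth functions. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\ker\D^*$. The equation $\D u=g-\Pi g$ has a unique solution $u=\mathscr Eg$ orthogonal to $\ker\D$, and $\|\mathscr Eg\|_{H^{i+m}}\leqslant C\|g\|_{H^i}$ for $i\in\{0,k\}$.
\end{itemize}

\begin{lem}[Properties of the capacity]\label{lem:cap}
Let $U$ be a cell of size $r>0$.
\begin{itemize}
\item[$(i)$] One has $cr^d\min(r^{2k},\delta^2)\leqslant\T(U)\leqslant Cr^{d+2k}$. Moreover, $\T(U)\leqslant\delta^2|U|$ if $U\subseteq\Omega$, and $\T(U)\geqslant cr^{d+2k}$ if $U\cap\Omega=\emptyset$.
\item[$(ii)$] Let $g\in H^k(U)$ satisfy $q_U(g)<\infty$, and let $\phi\in C^\infty(\bar U)$. Assume either that $g\in H_0^k(U)$, or that $\phi$ has compact support in $U$ and is orthogonal to $\Pol_{k-1}$. Then
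\[
\Big(\int_Ug\phi\Big)^2\leqslant C[\phi]_{k,U}^2\,\T(U)\,q_U(g).
\]
\item[$(iii)$] For every $\eta\in(0,1)$, there is $y\in U$ such that $\T(U)\leqslant C_\eta\T(B(y,\eta r))$.
\end{itemize}
\end{lem}

\begin{proof}
The upper bounds in $(i)$ follow from the Cauchy--Schwarz inequality and from Friedrichs' inequality $\|g\|_{L^2(U)}\leqslant Cr^k|g|_{k,U}$ on $H_0^k(U)$. The lower bounds are obtained with a rescaled bump function.

The Leibniz rule and interpolation give
\begin{equation}\label{eq:leibniz}
q_U(g\phi)\leqslant C[\phi]_{k,U}^2\big(q_U(g)+r^{-2k}\|g\|_{L^2(U)}^2\big).
\end{equation}
If $g\in H_0^k(U)$, the last term is at most $Cq_U(g)$ and $g\phi\in H_0^k(U)$. This proves the first case of $(ii)$. Splitting $g$ with a partition of unity subordinate to $C_\eta$ balls of radius $\eta r$ centered in $U$ proves $(iii)$ in the same way.

Consider the second case of $(ii)$, and let $\eta>0$ be a small constant. If $\T(U)\geqslant\eta r^{d+2k}$, the claim follows from $\int g\phi=\int(g-\pi_Ug)\phi$ and \eqref{eq:BH}. Otherwise, \eqref{eq:BH}, the definition of $\T(U)$, and \eqref{eq:leibniz} yield
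\[
\|g\|_{L^2(U)}^2\leqslant Cr^{2k}q_U(g)+Cr^{-d}\sum_{|\alpha|<k}\T(U)\,q_U(g\psi_\alpha)
\leqslant Cr^{2k}q_U(g)+C\eta\|g\|_{L^2(U)}^2 .
\]
For $\eta$ small enough, this gives $r^{-2k}\|g\|_{L^2(U)}^2\leqslant Cq_U(g)$. Since $g\phi\in H_0^k(U)$, the claim follows from \eqref{eq:leibniz}.
\end{proof}

\begin{lem}[Compression of local solutions]\label{lem:compress}
Let $B$ be a ball of radius $r\leqslant r_0$, and let $\epsilon\in(0,1/2]$. The space of solutions of $\D u=0$ in $L^2(\frac34B)$ has a subspace of codimension at most $C\log^{d-1}(1/\epsilon)$ on which
\[
\sup_{\frac12\bar B}|u|\leqslant\epsilon\,r^{-d/2}\|u\|_{L^2(\frac34B)}.
\]
\end{lem}

\begin{proof}
We follow the idea of \cite{li}. Rescale $B$ to the unit ball. The restriction of solutions from $L^2(\frac34B)$ to $L^2(\frac58B)$ is compact by (E2). Let $\sigma_1\geqslant\sigma_2\geqslant\cdots$ be its singular values. Suppose that $\sigma_i>0$, and let $V$ be the span of the first $i$ right singular vectors. For $\rho\in[\frac58,\frac34]$, let $\Gamma(\rho)>0$ be the Gram determinant of these vectors in $L^2(\rho B)$.

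Let $\frac58\leqslant\rho<\rho+\eta\leqslant\frac34$, and let $u_1,\ldots,u_i$ be a basis of $V$ that is orthonormal in $L^2((\rho+\eta)B)$. The sum $\sum_au_a(x)^2$ is the maximum of $u(x)^2$ over the unit vectors of $V$. By \eqref{eq:mean}, it is at most $C(\rho+\eta-|x|)^{-d}$. Its integral over $\rho B$ is thus at most $C_1\eta^{1-d}$. The inequality between arithmetic and geometric means gives
\[
\Gamma(\rho)/\Gamma(\rho+\eta)\leqslant(C_1\eta^{1-d}/i)^i .
\]
Given an integer $L\geqslant1$, take $\eta=1/(8L)$ and $i=\lceil eC_1(8L)^{d-1}\rceil$. Multiplying $L$ such inequalities gives $\sigma_i^{2i}\leqslant\Gamma(\frac58)/\Gamma(\frac34)\leqslant e^{-iL}$. Hence $\sigma_i\leqslant e^{-L/2}$, and this is also true if $\sigma_i=0$. We take $L=\lceil C\log(1/\epsilon)\rceil$ and apply \eqref{eq:mean} once more on the orthogonal complement of the first $i$ singular vectors.
\end{proof}

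\begin{lem}[Separating the residual from the design]\label{lem:separate}
Let $R\geqslant1$, $t\in(0,1/2]$, and $J(Q)>t$. There is a ball $B'\subseteq6B_Q$ such that
\[
\PX(Q\setminus RB')\geqslant\PX(Q)/2\qquad\text{and}\qquad\T(B')\geqslant c_R\,\T(B_Q)/\log(1/t).
\]
\end{lem}

\begin{proof}
Call a ball $B$ \emph{heavy} if $\PX(Q\cap B)>\PX(Q)/2$. Any two heavy balls intersect. Take heavy balls whose radii tend to the infimum $\rho_*$ of all such radii, and let $x$ be a limit point of their centers. Every heavy ball $B(y,\rho)$ then satisfies
\begin{equation}\label{eq:heavy}
|y-x|\leqslant\rho+\rho_*\leqslant2\rho .
\end{equation}
Let $r$ be the radius of $B_Q$. Since $aB_Q$ is heavy for all $a>1/2$, we have $x\in\bar B_Q$, and so $B_Q\subseteq B(x,2r)$.

Choose $\chi\in C_c^\infty(B(0,2))$ equal to $1$ near the closed unit ball and orthogonal to $\Pol_{k-1}$. It is obtained by correcting a standard cutoff on $\{3/2<|z|<2\}$. For $i\geqslant0$, let $\rho_i=2^{1-i}r$ and $\chi_i=\chi((\cdot-x)/\rho_i)$. The function $\chi_i-\chi_{i+1}$ is orthogonal to $\Pol_{k-1}$ and has compact support in the annulus $U_i=\{\rho_i/2<|\cdot-x|<2\rho_i\}$. If $g\in H_0^k(B_Q)$ is extended by zero, then $\int g=\sum_i\int g(\chi_i-\chi_{i+1})$. The annuli have bounded overlap. Lemma~\ref{lem:cap} and the Cauchy--Schwarz inequality therefore give, for every $L\geqslant1$,
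\[
\T(B_Q)\leqslant C\sum_{i\geqslant0}\T(U_i)\leqslant CL\max_{i<L}\T(U_i)+C2^{-L}\ell_Q^{d+2k}.
\]
Since $J(Q)>t$ and $2s>d$, we have $\T(B_Q)>t\ell_Q^{2d-2m}\geqslant t\ell_Q^{d+2k}$. The last term is thus absorbed for some $L\leqslant C\log(1/t)$, and there is $i$ with $\T(U_i)\geqslant c\T(B_Q)/\log(1/t)$.

Lemma~\ref{lem:cap}$(iii)$ now provides $y\in U_i$ such that $B'=B(y,\rho_i/(8R))$ satisfies $\T(B')\geqslant c_R\T(U_i)$. This ball lies in $6B_Q$. As $|y-x|>\rho_i/2$, the ball $RB'$ is not heavy by \eqref{eq:heavy}.
\end{proof}

\section{Upper bounds on the eigenvalues}

\begin{prop}[Multiscale upper bound]\label{prop:upper}
Let $t\in(0,1/2]$, and let $(t_j)_{j\geqslant0}$ be positive numbers such that $\sum_j\sqrt{t_j}<\infty$. Then
\[
N\Big(C\Big(\sqrt t+\sum_j\sqrt{t_j}\Big)^2\Big)\leqslant C\log^{d-1}(1/t)+C\sum_{j\geqslant0}\ \sum_{Q\in\Q_j,\ J(Q)>t_j}\log^{d-1}\Big(\frac{2J(Q)}{t_j}\Big).
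\]
\end{prop}

\begin{proof}
Let $f\in\mathscr H_\delta$ and $g=\D f$. We only use the generations $j\geqslant j_0$, where $j_0$ is the first index with $\sqrt d\,2^{-j_0}\leqslant r_0$. By bounded overlap, for each such $j$,
\begin{equation}\label{eq:overlap}
\sum_{Q\in\Q_j}q_{B_Q}(g)\leqslant C\|f\|_\delta^2 .
\end{equation}

\emph{Step 1: Removing the local residual.}
Let $\chi_Q\in C_c^\infty(B_Q)$ be a rescaled fixed cutoff equal to $1$ on $\frac78B_Q$. Set
\[
e_Q=G_{B_Q}\big(\chi_Q(g-\pi_{B_Q}g)\big).
\]
This function is continuous and depends linearly on $f$. By (E1) and \eqref{eq:BH},
\begin{equation}\label{eq:unif}
\sup_{B_Q}|e_Q|\leqslant C\ell_Q^{s-d/2}\|f\|_{H^s}.
\end{equation}
For $\varphi\in C_c^\infty(B_Q)$, we have $\int e_Q\varphi=\int g\phi$, where $\phi=(\mathrm{Id}-\pi_{B_Q}^*)(\chi_QG_{B_Q}^*\varphi)$. The adjoint $\pi_{B_Q}^*$ takes its values in the span of the $\psi_\alpha$. Hence $\phi$ belongs to $C_c^\infty(B_Q)$, is orthogonal to $\Pol_{k-1}$, and satisfies $[\phi]_{k,B_Q}\leqslant C\ell_Q^m[\varphi]_{k+d,B_Q}$. Lemma~\ref{lem:cap}$(ii)$ gives
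\begin{equation}\label{eq:weak}
\langle e_Q\rangle_{B_Q}^2\leqslant C\ell_Q^{2m-2d}\,\T(B_Q)\,q_{B_Q}(g).
\end{equation}

\emph{Step 2: Telescoping.}
If $Q'$ is a child of $Q$, then $Q'\subseteq\frac12\bar B_{Q'}$ and $B_{Q'}\subseteq\frac34B_Q$. Let $u_{Q'}=e_Q-e_{Q'}$. On $\frac78B_{Q'}$, we have $\D u_{Q'}=\pi_{B_{Q'}}g-\pi_{B_Q}g\in\Pol_{k-1}$. We apply (E2) together with \eqref{eq:weak} for $Q$ and $Q'$. Since $\T(U)$ and $q_U(g)$ increase with $U$, we obtain
\begin{equation}\label{eq:piece}
\PX(Q')\sup_{\frac34B_{Q'}}u_{Q'}^2\leqslant CJ(Q)\,q_{B_Q}(g).
\end{equation}
For $Q\in\Q_{j_0}$, let $u_Q=f-e_Q$. Again $\D u_Q\in\Pol_{k-1}$ on $\frac78B_Q$, and $\sup_{B_Q}|u_Q|\leqslant C\|f\|_{H^s}$. By \eqref{eq:unif},
\[
f=\sum_{j\geqslant j_0}F_j,\qquad\text{where }F_j=\sum_{Q\in\Q_j}\mathbf 1_Qu_Q,
\]
and the series converges uniformly on $[0,1)^d$.

\emph{Step 3: Imposing linear conditions.}
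Let $Q\in\Q_j$ satisfy $J(Q)>t_j$, and let $Q'$ be one of its children. We first require the polynomial $\D u_{Q'}$ to vanish. We then require $u_{Q'}$ to belong to the subspace of Lemma~\ref{lem:compress} for the ball $B_{Q'}$, with $\epsilon^2=t_j/(4J(Q))$. These are at most $C\log^{d-1}(2J(Q)/t_j)$ linear conditions on $f$. Under them, \eqref{eq:piece} gives
\[
\int_{Q'}u_{Q'}^2\,d\PX\leqslant Ct_j\,q_{B_Q}(g).
\]
If $J(Q)\leqslant t_j$, this inequality follows from \eqref{eq:piece} with no condition. Summing and using \eqref{eq:overlap}, we get $\|F_{j+1}\|_X^2\leqslant Ct_j\|f\|_\delta^2$. In the same way, $C\log^{d-1}(1/t)$ conditions ensure that $\|F_{j_0}\|_X^2\leqslant Ct\|f\|_\delta^2$. The triangle inequality and the min-max principle complete the proof.
\end{proof}

\section{Lower bounds on the eigenvalues}

\subsection*{Test functions}

Let $B$ be a ball of radius $r\leqslant r_0$, and let $B'\subseteq\frac14B$ be a ball with $\T(B')\geqslant\tau>0$. Choose $g\in H_0^k(B')$ such that $\int g=1$ and $q_{B'}(g)\leqslant2/\T(B')$. Lemma~\ref{lem:cap}$(ii)$ shows that, for all smooth $\phi$,
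\begin{equation}\label{eq:order}
\Big|\int g\phi\Big|\leqslant C[\phi]_{k,B'}.
\end{equation}
Let $\zeta\in C_c^\infty(\frac34B)$ be a rescaled fixed cutoff equal to $1$ on $\frac12B$, and set
\[
v=G_Bg,\qquad\omega=g-\D(\zeta v).
\]
By \eqref{eq:order} and (E1), $|\int v\varphi|=|\int g\,G_B^*\varphi|\leqslant Cr^m[\varphi]_{k+d,B}$. By (E2) on $B\setminus\frac14\bar B$, it follows that $|\partial^\alpha v|\leqslant C_\alpha r^{m-d-|\alpha|}$ on $\frac34B\setminus\frac12B$. Moreover, $\omega=\zeta\D v-\D(\zeta v)$ and $1-\int\omega=\int v\zeta\,\D^*1$. Therefore,
\begin{equation}\label{eq:omega}
\omega=0\text{ outside }\tfrac34B\setminus\tfrac12B,\qquad|\omega|\leqslant Cr^{-d},\qquad\Big|\int\omega-1\Big|\leqslant Cr^m .
\end{equation}

Now take $I$ such pairs $(B_i,B_i')$, where the $B_i$ have the same radius and are disjoint in $\mathbb T$. For $\theta\in\mathbb R^I$, let
\[
\omega_\theta=\sum_i\theta_i\omega_i,\qquad w_\theta=\mathscr E\omega_\theta,\qquad f_\theta=w_\theta+\sum_i\theta_i\zeta_iv_i .
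\]
Let $\Theta$ be the subspace defined by $\Pi\omega_\theta=0$ and $f_\theta\perp\ker\D$. Its codimension is at most $C$. For $\theta\in\Theta$, we have $\D w_\theta=\omega_\theta$ and $\D f_\theta=\sum_i\theta_ig_i$, so that $f_\theta=\mathscr E(\sum_i\theta_ig_i)$. The $g_i$ have disjoint supports. By (E3) and Friedrichs' inequality,
\begin{equation}\label{eq:cost}
\|f_\theta\|_\delta^2\leqslant C\sum_i\theta_i^2q_{B_i'}(g_i)\leqslant C|\theta|^2/\tau\qquad\text{for all }\theta\in\Theta .
\end{equation}

It remains to bound $\|f_\theta\|_X$ from below. In the next two propositions, $\ell=2^{-j}$ and $p,\tau>0$. Their conclusions are trivial when $I$ is bounded, so we may assume that $\ell$ is smaller than any given constant. We may also discard all but a fixed fraction of the cubes, so that given dilates of the balls $B_Q$ are disjoint in $\mathbb T$. We still denote by $I$ the number of remaining cubes.

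\subsection*{Operators of any order}

\begin{prop}[Lower bound for locally spread designs]\label{prop:thick}
Let $R\geqslant5$. Suppose that $I$ cubes $Q\in\Q_j$ have the following two properties. First, $\T(B_Q)\geqslant\tau$. Second, there is a Borel set $S_Q\subseteq RB_Q\setminus4B_Q$, with $|S_Q|\geqslant\ell^d$, on which $\PX$ is at least $p\ell^{-d}$ times the Lebesgue measure. Then, with constants depending on $R$,
\[
N(c\,\ell^{2m-2d}p\tau)\geqslant cI-C .
\]
\end{prop}

\begin{proof}
We assume that the balls $RB_{Q_i}$ are disjoint, and we take $B_i'=B_{Q_i}$ and $B_i=4B_{Q_i}$. Then $f_\theta=w_\theta$ on each $S_i=S_{Q_i}$. Define
\[
A:\mathbb R^I\to\bigoplus_iL^2(S_i)/\Pol_{m-1},\qquad A\theta=(w_\theta|_{S_i})_i .
\]
The Bramble--Hilbert lemma on the balls $RB_{Q_i}$, (E3), and \eqref{eq:omega} give
\[
\|A\theta\|^2\leqslant C\ell^{2m}\|w_\theta\|_{H^m}^2\leqslant C\ell^{2m-d}|\theta|^2.
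\]
We claim that, for $\ell$ small enough and for all $i$,
\begin{equation}\label{eq:claim}
\inf_{\pi\in\Pol_{m-1}}\|\mathscr E\omega_i-\pi\|_{L^2(S_i)}^2\geqslant c\,\ell^{2m-d}.
\end{equation}
Granting this, the matrix $\ell^{d-2m}A^*A$ has norm at most $C$ and trace at least $cI$. It therefore has at least $c'I$ eigenvalues larger than some $c'>0$. If $\theta\in\Theta$ lies in the span of the corresponding eigenvectors, then
\[
\|f_\theta\|_X^2\geqslant p\ell^{-d}\|A\theta\|^2\geqslant c'p\,\ell^{2m-2d}|\theta|^2 .
\]
Together with \eqref{eq:cost}, this proves the proposition.

Suppose that \eqref{eq:claim} fails. Then there is a sequence of triples $(Q,\omega,S)$, with $\ell\to0$ and $\omega$ satisfying \eqref{eq:omega}, along which the left-hand side is $o(\ell^{2m-d})$. Let $x_Q$ be the center of $Q$. Set $w=\mathscr E\omega$, and define $W(z)=\ell^{d-m}w(x_Q+\ell z)$ on $V=B(0,R\sqrt d)$. Let $\tilde S=(S-x_Q)/\ell$, so that $|\tilde S|\geqslant1$.

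Since $\|w\|_{H^m}\leqslant C\ell^{-d/2}$, the seminorms $|W|_{m,V}$ are bounded. On $\Pol_{m-1}$, the $L^2$ norms over subsets of $V$ of measure at least $1$ are uniformly equivalent. After subtracting polynomials from $\Pol_{m-1}$, we may thus assume that $W$ is bounded in $H^m(V)$ and that $\int_{\tilde S}W^2\to0$. Along a subsequence, $W$ converges to some $W_\infty$, weakly in $H^m(V)$ and strongly in $L^2(V)$. Then $\int_{\tilde S}W_\infty^2\to0$. For every $\eta>0$, the set $\{|W_\infty|\leqslant\eta\}\setminus B(0,4\sqrt d)$ therefore has measure at least $1$. The same is then true for $\eta=0$.

We may also assume that $x_Q\to x_\infty$ and that $\ell^d\omega(x_Q+\ell\,\cdot)$ converges weakly in $L^2(V)$. By \eqref{eq:omega}, its limit $\omega_\infty$ has integral $1$ and is supported in $\bar B(0,3\sqrt d)$. The function $\Pi\omega+\sum_{|\alpha|<m}p_\alpha\partial^\alpha w$ has norm $O(\ell^{-d/2})$ in $H^1(\mathbb T)$. By the Sobolev and H\"older inequalities, its norm in $L^2(RB_Q)$ is $o(\ell^{-d/2})$. Rescaling the equation $\D w=\omega-\Pi\omega$ and passing to the limit, we find
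\[
\sum_{|\alpha|=m}p_\alpha(x_\infty)\partial^\alpha W_\infty=\omega_\infty\quad\text{on }V.
\]
This equation is elliptic with constant coefficients, so $W_\infty$ is analytic on the connected set $V\setminus\bar B(0,3\sqrt d)$. It vanishes there on a set of positive measure, hence identically. Thus $W_\infty$ has compact support in $V$. Integrating the equation gives $0=1$, a contradiction.
\end{proof}

\subsection*{Second-order operators}

In this subsection $m=2$, and we use the maximum principle and Harnack's inequality \cite[Chapter~8]{gt}. By coercivity, the maximum principle holds on balls $B$ of radius $r\leqslant r_0$, and the Green function $G_B(x,y)$ is nonnegative. By (E1), the function $h_B=1-G_B(\D1)$ satisfies $\D h_B=0$ and $|h_B-1|\leqslant Cr^2$. We decrease $r_0$ whenever needed. In particular, we assume that $h_B$ and the integral $\int\omega$ in \eqref{eq:omega} lie in $[1/2,2]$.

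\begin{lem}[The potential is large near its source]\label{lem:green}
There is a constant $R_1\geqslant4$ such that, for $B'=B(y,\rho)\subseteq\frac14B$ and $v$ as above,
\[
v(x)\geqslant c\,r^{2-d}\log\frac r{|x-y|}\qquad\text{whenever }R_1\rho\leqslant|x-y|\leqslant r/8 .
\]
\end{lem}

\begin{proof}
The function $G_B(x,\cdot)$ is a nonnegative solution of the adjoint equation on $B(y,|x-y|)$. Harnack's inequality and interior estimates give
\[
[G_B(x,\cdot)-G_B(x,y)]_{k,B'}\leqslant CR_1^{-1}G_B(x,y).
\]
Since $\int g=1$, it follows from \eqref{eq:order} that $v(x)\geqslant G_B(x,y)/2$ when $R_1$ is large enough.

The required lower bound on $G_B$ is classical, and we recall a proof. For $a\leqslant r/2$, let $G_a=G_{B(y,a)}(\cdot,y)$. By (E1), $\int G_a\leqslant Ca^2$. Take a cutoff $\chi$ equal to $1$ on $B(y,a/4)$ and supported in $B(y,3a/4)$. Then
\[
1=\int G_a\D^*\chi\leqslant Ca^2+Ca^{-2}\int_{a/4<|z-y|<3a/4}G_a(z)\,dz .
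\]
For small $r_0$, Harnack's inequality yields $G_a\geqslant ca^{2-d}\geqslant cr^{2-d}$ on $\partial B(y,a/2)$. The difference $G_a-G_{a/2}$ solves the homogeneous equation in $B(y,a/2)$. Comparing it with a multiple of $h_B$ shows that it is at least $cr^{2-d}$ on this ball. We sum over the values $a=2^{-i}r$, $i\geqslant1$, such that $a/2>|x-y|$, and we use $G_B(\cdot,y)\geqslant G_{r/2}$.
\end{proof}

\begin{prop}[Lower bound for arbitrary designs]\label{prop:second}
Let $m=2$. Suppose that, for each of $I$ cubes $Q\in\Q_j$, there is a ball $B_Q'\subseteq6B_Q$ such that $\T(B_Q')\geqslant\tau$ and $\PX(Q\setminus R_1B_Q')\geqslant p$. Then
\[
N(c\,\ell^{4-2d}p\tau)\geqslant cI-C .
\]
\end{prop}

The far field $w_\theta$ can be much larger than the local potentials $v_i$. The proof therefore uses its sign, which is controlled by an energy inequality.

\begin{proof}
Let $R_2\geqslant56$ be a constant to be chosen. Until that choice, the constants in the estimates do not depend on $R_2$. We take $B_i'=B_{Q_i}'$ and $B_i=R_2B_{Q_i}$. We assume that the $B_i$ are disjoint and that their radius $r=R_2\sqrt d\,\ell$ is at most $r_0$. Let $S_i=Q_i\setminus R_1B_i'$, let $\nu_i(u)$ be the mean of $u$ under $\PX(\cdot\mid S_i)$, and let $b_i=\int\omega_i\in[1/2,2]$. The points of $S_i$ are within distance $7r/R_2$ of the center of $B_i'$. By Lemma~\ref{lem:green},
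\begin{equation}\label{eq:near}
\nu_i(v_i)\geqslant c\,r^{2-d}\log(R_2/7).
\end{equation}

Let $\theta\in\Theta$ and $w=w_\theta$. G\aa rding's inequality reads $\int_{\mathbb T}w\D w\geqslant c\|w\|_{H^1}^2-C\|w\|_{L^2}^2$. We require the Fourier coefficients of $w$ to vanish below a large fixed frequency. This adds at most $C$ linear conditions on $\theta$, and ensures that
\begin{equation}\label{eq:energy}
\sum_i\theta_i\int\omega_iw=\int_{\mathbb T}w\D w\geqslant c\|w\|_{H^1}^2 .
\end{equation}

Let $\bar w_i$ be the Lebesgue mean of $w$ on $B_i$. By \eqref{eq:omega} and Poincar\'e's inequality,
\[
\Big|\int\omega_iw-b_i\bar w_i\Big|\leqslant Cr^{1-d/2}\|w\|_{H^1(B_i)}.
\]
The function $w-\bar w_ih_{B_i}$ solves the homogeneous equation on $\frac12B_i$. Hence, by \eqref{eq:mean},
\[
\sup_{\frac14B_i}|w-\bar w_i|\leqslant Cr^{-d/2}\|w-\bar w_i\|_{L^2(B_i)}+Cr^2|\bar w_i|\leqslant Cr^{1-d/2}\|w\|_{H^1(B_i)}.
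\]
Therefore $|b_i\nu_i(w)-\int\omega_iw|\leqslant Cr^{1-d/2}\|w\|_{H^1(B_i)}$. With \eqref{eq:energy} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:far}
\sum_i\theta_ib_i\nu_i(w)\geqslant c\|w\|_{H^1}^2-Cr^{1-d/2}|\theta|\,\|w\|_{H^1}\geqslant-Cr^{2-d}|\theta|^2 .
\end{equation}

On $S_i$, we have $f_\theta=w+\theta_iv_i$. By \eqref{eq:near} and \eqref{eq:far},
\[
\sum_i\theta_ib_i\nu_i(f_\theta)\geqslant\big(c\log(R_2/7)-C\big)r^{2-d}|\theta|^2 .
\]
We fix $R_2$ so that the bracket is at least $2$. The Cauchy--Schwarz inequality then gives $\sum_i\nu_i(f_\theta)^2\geqslant r^{4-2d}|\theta|^2$. By Jensen's inequality,
\[
\|f_\theta\|_X^2\geqslant\sum_i\PX(S_i)\,\nu_i(f_\theta)^2\geqslant p\,r^{4-2d}|\theta|^2 .
\]
This holds on a subspace of $\Theta$ of dimension at least $I-C$, and \eqref{eq:cost} concludes the proof.
\end{proof}

\section{Proofs of Sections \ref{sec:setting} and \ref{sec:rates}}

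\subsection*{Proof of Proposition \ref{prop:stat}}

\emph{Step 1: Lower bound.}
Suppose that $N(t)\geqslant1$. There are functions $\phi_1,\ldots,\phi_{N(t)}$ that are orthonormal in $L^2(\PX)$ and orthogonal in $\mathscr H_\delta$, with $\|\phi_i\|_\delta^2<1/t$. Let $\eta^2=\min(t/N(t),\sigma^2/n)$. The functions $\eta\sum_i\pm\phi_i$ belong to $\mathscr F_\delta$. If two of them differ by one sign, the Kullback--Leibler divergence between the laws of the sample is $2n\eta^2/\sigma^2\leqslant2$. Assouad's lemma \cite[Theorem~2.12]{tsybakov} gives $\Mn\geqslant cN(t)\eta^2$.

\emph{Step 2: Comparing norms.}
Let $\|f\|_n^2=\frac1n\sum_if(X_i)^2$ and $\epsilon_n=\log(n)/n$. We show that, with probability at least $1-n^{-2}$, all $f\in H^s$ satisfy
\begin{equation}\label{eq:sampling}
\|f\|_X^2\leqslant C_1\big(\|f\|_n^2+\epsilon_n\|f\|_{H^s}^2\big)\qquad\text{and}\qquad\|f\|_n^2\leqslant C_1\big(\|f\|_X^2+\epsilon_n\|f\|_{H^s}^2\big),
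\end{equation}
where $C_1\geqslant1$. We use the matrix Chernoff inequality \cite[Theorem~1.1]{tropp} in the following form. Consider $n$ independent positive semidefinite matrices of size $d'$, with mean the identity and norm at most $L$. Their average has its spectrum in $[1/2,3/2]$, except with probability at most $2d'e^{-n/(10L)}$.

We apply it to the quadratic forms $f(X_i)^2+C_2\epsilon_n\|f\|_{H^s}^2$ on the trigonometric polynomials of degree at most $n$ in each variable, equipped with the squared norm $\|f\|_X^2+C_2\epsilon_n\|f\|_{H^s}^2$. Here $d'=(2n+1)^d$ and $L\leqslant1+C/(C_2\epsilon_n)$. The failure probability is at most $n^{-2}$ if $C_2$ and $n_0$ are large enough. For a general $f\in H^s$, the remainder of the Fourier series has squared supremum norm at most $Cn^{d-2s}\|f\|_{H^s}^2\leqslant C\epsilon_n\|f\|_{H^s}^2$. This proves \eqref{eq:sampling}.

\emph{Step 3: Upper bounds.}
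Let $\hat a_i$ be the eigenvalues of the form $\|\cdot\|_n^2$ on $\mathscr H_\delta$. The nonzero ones are those of $\mathbb K/n$. Let $\mathbb E_\varepsilon$ denote expectation given $X_1,\ldots,X_n$. The bias--variance decomposition in the corresponding eigenbasis gives
\begin{align*}
\mathbb E_\varepsilon\big(\|\tilde f_n-f^\star\|_n^2+\hat\lambda\|\tilde f_n-f^\star\|_\delta^2\big)&\leqslant2\hat\lambda\|f^\star\|_\delta^2+2\sigma^2\hat N(\hat\lambda)/n,\\
\mathbb E_\varepsilon\big(\|\hat f_\lambda-f^\star\|_n^2+\lambda\|\hat f_\lambda-f^\star\|_\delta^2\big)&\leqslant\lambda\|f^\star\|_\delta^2+\frac{\sigma^2}n\sum_i\frac{\hat a_i}{\hat a_i+\lambda}.
\end{align*}
Since $\|\cdot\|_X\leqslant C\|\cdot\|_\delta$, both conditional risks are always at most $Cn$. The event on which \eqref{eq:sampling} fails thus contributes at most $C/n$.

When \eqref{eq:sampling} holds, each conditional risk is at most $C_1$ times the corresponding left-hand side. In that case, the min-max principle also gives $\hat a_i\leqslant C_1(a_i+\epsilon_n)$, so that $\hat N(C_1(t+\epsilon_n))\leqslant N(t)$. By the definition of $\hat\lambda$,
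\[
\hat\lambda+\hat N(\hat\lambda)/n\leqslant C_1(t+\epsilon_n)+N(t)/n ,
\]
which proves the bound for $\tilde f_n$. For $\hat f_\lambda$, the map $\Sigma\mapsto\mathrm{tr}(\Sigma(\Sigma+\lambda)^{-1})$ is concave on positive operators. Jensen's inequality gives $\mathbb E\sum_i\hat a_i/(\hat a_i+\lambda)\leqslant\mathscr N(\lambda)$.\qed

\subsection*{Proof of Theorem \ref{thm:count}}

By \eqref{eq:crude} and $2s-d\geqslant1$, we have $J(Q)\leqslant C_02^{-j}\PX(Q)$ for $Q\in\Q_j$. The cubes with $J(Q)>t$ therefore belong to the first $C\Lambda$ generations and satisfy $\PX(Q)\geqslant t/C_0$.

$(i)$ We apply Proposition~\ref{prop:upper} with $t_j=\min(t,C_02^{-j})$. Then $\sum_j\sqrt{t_j}\leqslant C\Lambda\sqrt t$. If $Q\in\Q_j$ and $J(Q)>t_j$, then $t_j=t$. The double sum thus has at most $M(t)$ terms, each at most $C\Lambda^{d-1}$.

$(ii)$ Suppose first that $m=2$. By the pigeonhole principle, there are $j$ and $p$ such that at least $cM(t)/\Lambda^2$ cubes $Q\in\Q_j$ satisfy $J(Q)>t$ and $2p<\PX(Q)\leqslant4p$. By Lemma~\ref{lem:separate} with $R=R_1$, they satisfy the assumption of Proposition~\ref{prop:second} with $\tau=ct\ell^{2d-4}/(p\Lambda)$. Hence $N(ct/\Lambda)\geqslant cM(t)/\Lambda^2-C$.

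Suppose now that $\Omega$ is thick. If $Q\in\Q_j$ meets $\bar\Omega$ and $R\sqrt d\,\ell\leqslant1$, then $|\Omega\cap RB_Q|\geqslant((R-1)\sqrt d\,\ell)^d/\kappa$. For $R$ large enough, depending on $\kappa$ and $d$, it follows that
\begin{equation}\label{eq:SQ}
S_Q=\Omega\cap(RB_Q\setminus4B_Q)\qquad\text{satisfies}\qquad|S_Q|\geqslant\ell^d .
\end{equation}
Some generation contains at least $cM(t)/\Lambda$ cubes with $J(Q)>t$. If the design is quasi-uniform, these cubes meet $\Omega$, and Proposition~\ref{prop:thick} applies with $p=\ell^d/\kappa$ and $\tau=t\ell^{d-2m}/\kappa$. This gives $N(ct)\geqslant cM(t)/\Lambda-C$, which implies the claim.\qed

\subsection*{Proof of Corollary \ref{cor:effdim}}

We have $\mathscr N(\lambda)\asymp\lambda^{-1}\int_0^\lambda N(t)dt$ and $\mathscr M(\lambda)=\lambda^{-1}\int_0^\lambda M(t)dt$. Fix $\gamma\in(d/(2s),1)$. By \eqref{eq:crude} and Theorem~\ref{thm:count}$(i)$, both $M(t)$ and $N(t)$ are at most $Ct^{-\gamma}$. The range $t\leqslant\lambda^{1/(1-\gamma)}$ thus contributes at most $C$ to each quantity. On the remaining range, $\log(1/t)\asymp\Lambda$, where now $\Lambda=\log(1/\lambda)$. There, Theorem~\ref{thm:count} gives
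\[
N(t)\leqslant C\Lambda^{d-1}\big(1+M(ct/\Lambda^2)\big)\qquad\text{and}\qquad M(t)\leqslant C\Lambda^2\big(1+N(ct/\Lambda)\big).
\]
Integrating and changing variables proves both bounds.\qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

By \eqref{eq:crude}, $1/n\leqslant\rn\leqslant Cn^{-2s/(2s+d)}\leqslant1/4$ for $n\geqslant n_0$. Take $t=2\rn$. Since $M$ is nonincreasing, $1+M(t)\leqslant2n\rn$. Proposition~\ref{prop:stat} at level $C\Lambda^2t$ and Theorem~\ref{thm:count}$(i)$ give the upper bound, because $\Lambda\leqslant\log n$.

Next, take $t=\rn/2$, so that $1+M(t)\geqslant n\rn/2$. Let $t'=ct/\Lambda$. Theorem~\ref{thm:count}$(ii)$ gives $1+N(t')\geqslant cn\rn/\Lambda^2$. By Proposition~\ref{prop:stat},
\[
\Mn+\frac1n\geqslant c\min\Big(t',\frac{1+N(t')}n\Big)\geqslant\frac{c\,\rn}{\log^2n},
\]
which is the lower bound.\qed

\section{Proofs of Section \ref{sec:appli}}

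Call $Q$ a \emph{boundary cube} if $B_Q$ meets $\partial\Omega$, and an \emph{interior cube} if $B_Q\subseteq\Omega$. When $\PX(\bar\Omega)=1$, all other cubes have zero weight. There are at most $C2^{jD}$ boundary cubes in $\Q_j$. If $Q$ itself meets $\partial\Omega$, then $B_Q$ contains a ball of radius $c\ell_Q$ disjoint from $\Omega$. By Lemma~\ref{lem:cap}$(i)$, in that case,
\begin{equation}\label{eq:full}
\T(B_Q)\geqslant c\,\ell_Q^{d+2k}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:rough}}

Let $\Phi(t)=t^{-D/(2s)}+\min\big((\delta^2/t)^{d/(2m)},t^{-d/(2s)}\big)$. We show that, uniformly in $\delta$,
\begin{equation}\label{eq:Phi}
c\,\Phi(t)-C\leqslant N(t)\leqslant C\Phi(t)\qquad\text{for }t\leqslant1/2 .
\end{equation}

\emph{Step 1: Upper bound.}
Consider a family with at most $C2^{jE}$ cubes in generation $j$, each of weight at most $A2^{-jb}$, where $E,A,b>0$. Define $j_*\in\mathbb R$ by $A2^{-j_*b}=t$, and let $t_j=t2^{-b|j-j_*|/2}$. Then $\sum_j\sqrt{t_j}\leqslant C\sqrt t$. Only the generations $j<j_*$ contribute to the double sum of Proposition~\ref{prop:upper}, and the contribution of the family is at most
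\[
C\sum_{j<j_*}2^{jE}(1+j_*-j)^{d-1}\leqslant C(A/t)^{E/b}.
\]
By Lemma~\ref{lem:cap}$(i)$, the boundary cubes form such a family with $(E,A,b)=(D,C,2s)$. The interior cubes have zero weight if $\delta=0$. Otherwise, they form such a family both with $(d,C\delta^2,2m)$ and with $(d,C,2s)$, and we keep the better choice. Taking for $t_j$ the larger of the boundary and interior thresholds gives $N(Ct)\leqslant C\Phi(t)$. Since $\Phi(t/C)\leqslant C'\Phi(t)$, this proves the upper bound in \eqref{eq:Phi}.

\emph{Step 2: Lower bound.}
We apply Proposition~\ref{prop:thick} with the sets \eqref{eq:SQ} and $p=\ell^d/\kappa$, first to the cubes that meet $\partial\Omega$, and then to the cubes contained in $\Omega$. By \eqref{eq:full} and Lemma~\ref{lem:cap}$(i)$, for every dyadic $\ell\leqslant1$,
\[
N(c\ell^{2s})\geqslant c\ell^{-D}-C\qquad\text{and, if }\delta>0,\qquad N\big(c\min(\ell^{2s},\delta^2\ell^{2m})\big)\geqslant c\ell^{-d}-C .
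\]
In each inequality, we choose the smallest $\ell$ for which the argument of $N$ is at least $t$. If there is none, the corresponding term of $\Phi(t)$ is at most $C$. This proves \eqref{eq:Phi}.

\emph{Step 3: Conclusion.}
Let $t$ be the rate in the statement. Then $\Phi(t)\asymp nt$ and $nt\geqslant n^{D/(2s+D)}$. Proposition~\ref{prop:stat} gives $\Mn\geqslant ct$ and $\err(\tilde f_n)\leqslant Ct$. If $d<2m$ or $\delta=0$, all the powers of $t$ that occur in $\Phi$ are integrable at zero. Then $\mathscr N(\lambda)\leqslant\lambda^{-1}\int_0^\lambda N\leqslant C\Phi(\lambda)$, which gives the claim for $\hat f_\lambda$.\qed

\subsection*{Proof of Theorem \ref{thm:worst}}

Let $\beta=2s-d+D$, so that the claimed rate is $n^{-\beta/(\beta+D)}$.

\emph{Step 1: Upper bound.}
Only the boundary cubes have nonzero weight. Define $j_*$ by $2^{-j_*\beta}=t$, and let $t_j=t2^{-|j-j_*|/2}$. For $\eta\in(0,1]$ and $x\geqslant1$, we have $\log^{d-1}(2x)\leqslant C_\eta x^\eta$. By \eqref{eq:crude} and H\"older's inequality, generation $j$ contributes to the double sum of Proposition~\ref{prop:upper} at most
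\[
C_\eta2^{jD(1-\eta)}\big(2^{-j(2s-d)}/t_j\big)^\eta=C_\eta\,2^{j_*D}\,2^{(j-j_*)(D-\eta\beta)+\eta|j-j_*|/2}.
\]
For $j\geqslant j_*$, we take $\eta=1$ and use $\beta-D\geqslant1$. For $j<j_*$, we take $\eta=D/(2\beta+1)$. Both series converge geometrically, so $N(t)\leqslant Ct^{-D/\beta}$ uniformly over the designs. Since $D<\beta$, we also have $\mathscr N(\lambda)\leqslant C\lambda^{-D/\beta}$. Proposition~\ref{prop:stat} gives the upper bound for both estimators.

\emph{Step 2: Lower bound.}
Choose $\ell=2^{-j}\asymp n^{-1/(\beta+D)}$. Let $\PX$ be uniform on the union of the sets \eqref{eq:SQ} over the cubes $Q\in\Q_j$ that meet $\partial\Omega$. This union has measure at most $C\ell^{d-D}$. Proposition~\ref{prop:thick} thus applies with $p=c\ell^D$ and $\tau=c\ell^{d+2k}$, and gives
\begin{equation}\label{eq:last}
N(c\ell^\beta)\geqslant c\ell^{-D}-C .
\end{equation}
By Proposition~\ref{prop:stat}, $\Mn\geqslant cn^{-\beta/(\beta+D)}$ for this design.

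Finally, let $m=2$, and let $\PX$ be carried by $\partial\Omega$, with $\PX(Q)\leqslant\kappa\ell_Q^D$ for all $Q$. At most $\kappa\ell^{-D}$ cubes of $\Q_j$ have positive mass, so at least $c\ell^{-D}$ of them have mass at least $c\ell^D$. For each such cube, $B_Q\setminus\Omega$ contains two balls of radius $c\ell$ whose dilates by $R_1$ are disjoint. One of these dilates contains at most half of the mass of $Q$. Proposition~\ref{prop:second} then applies with $p=c\ell^D$ and $\tau=c\ell^{d+2k}$, and yields \eqref{eq:last} again.\qed

\end{document}
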